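\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\Alg}{\mathbb A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\ii}{\mathrm i}

\title{Algebraic Relations among Definite Products\\ and the Exit Values of Extended P-Solvable Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

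\begin{document}
\maketitle

\begin{abstract}
A loop that runs $N$ times and uses $N$ in its body can establish polynomial identities at its exit that do not follow from its polynomial invariants. We determine these identities for the extended P-solvable loops of Humenberger, Jaroschek and Kov\'acs. We assume that the number of iterations is a polynomial $\ell(N)$ in one integer input, and that for almost all $N$ neither the loop nor its closed forms divide by zero. Typical exit values are definite products $\prod_{k<\ell(N)}r(N,k)$ of bivariate rational functions in characteristic zero, which need not be holonomic in $N$. We give an algorithm for the ideal of all algebraic relations that such products, and the corresponding definite sums, satisfy at all large $N$ where they are defined. On each residue class modulo a computable integer, every relation comes from the laws of exponents and from concatenating, reversing and splitting index ranges. Every other polynomial vanishes there only on a set of logarithmic density zero.
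\end{abstract}

\section{Introduction}

\subsection{Overview}

A postcondition of a loop is usually derived from an invariant and the exit condition. For extended P-solvable loops, whose variables are sums of hypergeometric sequences, Humenberger, Jaroschek and Kov\'acs~\cite{hjk17} compute all polynomial invariants. Their method rests on the fact that factorial terms are algebraically independent unless two of their parameters differ by an integer. These parameters may depend on the program inputs, and the loop condition is discarded.

We ask what becomes of this independence when the loop stops. Suppose that an input $N$ occurs in the parameters and also fixes the number of iterations. Then independent terms can become dependent: the variables updated by $v_1:=(n+1)v_1$ and $v_2:=(N-n)v_2$ satisfy no polynomial invariant, yet both have been multiplied by $N!$ when the counter $n$ reaches $N$. Which relations appear in this way, and can they all be computed?

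The question leads to the \emph{definite products} and \emph{definite sums}
\begin{equation}\label{eq:definite}
\prod_{k=0}^{\ell(N)-1}r(N,k),\qquad \sum_{k=0}^{\ell(N)-1}r(N,k),
\end{equation}
where $r$ is a rational function and $\ell$ is a polynomial. Examples are $N^N$, $(N^2)!$, $\prod_{k<N}(N^2+k^2)$ and $\sum_{k<N}1/(N^2+k^2)$. Given finitely many such sequences, defined for almost all $N$, we compute a modulus $q$ and a normal form on each residue class modulo $q$. A polynomial in the sequences whose normal form is zero vanishes at all large $N$ of the class where the sequences are defined. Any other polynomial is non-zero at almost all $N$ of the class, in the sense of logarithmic density (Theorem~\ref{thm:main}). This yields all polynomial postconditions, valid for large $N$, of extended P-solvable loops with $\ell(N)$ iterations, under the proviso on divisions by zero in Section~\ref{sec:model} (Theorem~\ref{thm:exit}).

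Section~\ref{sec:prelim} fixes the notation, the results we quote and the programming model. Section~\ref{sec:exit} defines exit relations and shows that invariants miss some of them. Section~\ref{sec:main} contains the algorithm and its proof. The algorithm is purely algebraic, but we use divergent series and equidistribution to show that it overlooks nothing. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}.

\subsection{Related Work}

Complete methods for polynomial invariants are known for P-solvable loops~\cite{kovacs}, for their hypergeometric extension~\cite{hjk17,hjk18} and for affine programs~\cite{hopw}. All of them ignore guards, since arbitrary equality guards make the problem undecidable~\cite{mos}. We keep the guard of a counting loop.

Algebraic relations can be computed for C-finite sequences~\cite{kz} and, by Feng's algorithm~\cite{feng}, for solutions of linear difference systems over $\overline{\QQ}(x)$. Closest to our problem is the work of Schneider~\cite{sch10,sch20} and of Ocansey and Schneider~\cite{os}, who use difference rings to treat indefinite sums and indefinite, possibly nested, products. There the summand or multiplicand does not contain the upper bound. In~\eqref{eq:definite} it does, and a linear recurrence in $N$ is no longer available in general. For instance, $N^N$ is not holonomic~\cite{gerhold}, and creative telescoping fails for $1/(N^2+k^2)$~\cite{al}. We know of no earlier algorithm for the relations among the sequences~\eqref{eq:definite}.

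Our rewriting rules are finite versions of the translation, reflection and multiplication formulas for $\Gamma$. The expectation that these explain all relations goes back to the Rohrlich--Lang conjecture on values of $\Gamma$~\cite{lang}. For functions, Di Vizio and Pellarin~\cite{dvp} prove the differential independence of $\Gamma(x-\zeta_i(x))$ when the $\zeta_i$ are algebraic over the $1$-periodic functions and distinct modulo $\ZZ$. Eterovi\'c, Padgett and Zhao~\cite{epz} study bialgebraic varieties of $\Gamma$. Our relations are only required to hold at integers, where different functions may agree, so we have to account for oscillation, residue classes and vanishing factors. The idea of reading off algebraic independence of divergent series from their Stokes phenomenon, used in Lemma~\ref{lem:stokes}, comes from the work of Ramis and \'Ecalle, see~\cite{mr,ms}.

\section{Preliminaries}\label{sec:prelim}

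\subsection{Puiseux Series, Products and Sums}

Let $\KK$ be the algebraic closure of an explicitly given, finitely generated extension of $\QQ$. Its transcendental generators may stand for symbolic inputs. For the proofs we fix an embedding $\KK\subset\CC$.

We write $\cC$ for the field of complex Puiseux series in descending powers of $x$ that converge for large $x$, and $\cO$ for its subring of bounded elements. The \emph{principal part} of a series is the sum of its terms with positive exponent. Let $\Alg\subset\cC$ be the algebraic closure of $\KK(x)$. Its elements have coefficients in $\KK$ and are represented by a minimal polynomial and an initial segment. Taking positive roots of $N$, each $\alpha\in\cC$ has a value $\alpha(N)$ for large $N$, which is eventually non-zero if $\alpha\ne0$. The multiplicative relations among finitely many elements of $\Alg^*$ can be computed, since they lie in a finitely generated field~\cite[Section 3.2]{djk}.

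A property holds for \emph{almost all} $N$ if the set $E$ of exceptions has logarithmic density zero, that is, $\sum_{N\in E,\,1\le N\le X}1/N=o(\log X)$.

For $m\in\ZZ$ and $h\ge1$ put
\[
(z)_m=\prod_{k=0}^{m-1}(z+k),\qquad H_h(z;m)=\sum_{k=0}^{m-1}(z+k)^{-h}.
\]
For $m<0$ these mean $1/\prod_{k=m}^{-1}$ and $-\sum_{k=m}^{-1}$. A star, as in $(z)^*_m$ and $H_h^*(z;m)$, means that an index $k$ with $z+k=0$ is omitted. Let $\nu=\nu(z,m)$ be the sign of $m$ if an index is omitted, and $0$ otherwise. The following rules hold in any field of characteristic zero. They express \emph{concatenation} of two ranges, \emph{reversal} by $k\mapsto-1-k$, and \emph{splitting} by the residue of $k$ modulo a positive divisor $d$ of $m$:
\begin{align}
(z)^*_{m+m'}&=(z)^*_m\,(z+m)^*_{m'},
& H^*_h(z;m+m')&=H^*_h(z;m)+H^*_h(z+m;m'),\label{eq:C}\\
(z)^*_m\,(1-z)^*_{-m}&=(-1)^{m-\nu},
& H^*_h(1-z;-m)&=(-1)^{h+1}H^*_h(z;m),\label{eq:R}\\
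(z)^*_m&=d^{\,m-\nu}\prod_{j=0}^{d-1}\bigl(\tfrac{z+j}d\bigr)^*_{m/d},
& H^*_h(z;m)&=d^{-h}\sum_{j=0}^{d-1}H^*_h\bigl(\tfrac{z+j}d;\tfrac md\bigr).\label{eq:S}
\end{align}

\begin{definition}
A \emph{trip count} is a non-constant $\ell\in\QQ[x]$ with $\ell(\NN)\subset\NN$. A \emph{basic product} is a sequence $\theta(N)^{\ell(N)}$ or $(\zeta(N))_{\ell(N)}$, and a \emph{basic sum} is a sequence $H_h(\zeta(N);\ell(N))$, where $\theta\in\Alg^*$, $\zeta\in\Alg$ and $\ell$ is a trip count.
\end{definition}

Factorization and partial fraction decomposition of $r\in\KK(x,k)$ over $\Alg$ express the sequences~\eqref{eq:definite} through basic products and sums.

\subsection{The Stirling Series and Equidistribution}\label{sec:facts}

Binet's function $\mu$ is holomorphic on $\CC\setminus(-\infty,0]$ and satisfies
\begin{equation}\label{eq:binet}
\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z}e^{\mu(z)},\qquad
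\mu(z)\sim\hat\mu(z)=\sum_{k\ge1}\frac{B_{2k}}{2k(2k-1)}z^{1-2k}.
\end{equation}
The expansion and its derivatives are valid in the Gevrey-$1$ sense on every sector $|\arg z|\le\pi-\epsilon$, see~\cite[Chapter 5]{ms}. As $\hat\mu$ is odd, the same holds for $\mu_-(z)=-\mu(-z)$ on the opposite sectors. Euler's reflection formula gives
\begin{equation}\label{eq:jump}
\mu(z)-\mu_-(z)=\sum_{m\ge1}\frac{e^{2\pi\ii\varepsilon mz}}{m}\qquad(\varepsilon=\pm1,\ \varepsilon\operatorname{Im}z>0).
\end{equation}
We write $\psi=\Gamma'/\Gamma$.

A series $f=\sum f_mt^{-m}$ is \emph{$k$-summable in direction $\tau$}, with sum $F$, if $F$ is holomorphic on a sector at infinity that is bisected by $\arg t=\tau$, has opening greater than $\pi/k$, and on which $|F-\sum_{m<M}f_mt^{-m}|\le CA^M\Gamma(1+M/k)|t|^{-M}$ for some $A,C$ and all $M$. Such estimates are preserved by holomorphic changes of the coordinate at infinity. If $\omega=ct^k+\cdots$ is a convergent Laurent series in $1/t$ with $k\ge1$, then $\omega^{1/k}$ is such a coordinate. Hence $\hat\mu^{(h)}(\omega)$ is $k$-summable in every direction $\tau$ with $\operatorname{Re}(ce^{\ii k\tau})\neq0$. Its sum is $\mu^{(h)}(\omega)$ if this real part is positive, and $\mu_-^{(h)}(\omega)$ if it is negative.

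Multisummation in a fixed direction is an algebra homomorphism that extends $k$-summation and the summation of convergent series. We use this as follows.

\begin{fact}[{\cite{mr}, \cite[Chapter 6]{balser}}]\label{fact:multi}
For $1\le i\le M$, let $f_i$ be $k_i$-summable in direction $\tau$ with sum $F_i$, where the $k_i$ are positive integers. Let $P$ be a polynomial whose coefficients are convergent Laurent series in $1/t$. If $P(f_1,\dots,f_M)=0$, then $P(F_1,\dots,F_M)=0$ on a sector around the direction $\tau$.
\end{fact}

We also need a special case of Boshernitzan's theorem on Hardy fields.

\begin{fact}[\cite{bosh}]\label{fact:bosh}
Let $\chi$ be a real logarithmico-exponential function of at most polynomial growth. If $|\chi(x)-p(x)|/\log x\to\infty$ for every $p\in\QQ[x]$, then $(\chi(N))_N$ is uniformly distributed modulo $1$.
\end{fact}

\subsection{Programming Model}\label{sec:model}

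A \emph{counting loop} has an input $N\in\NN$, a counter $n$ starting at $0$, and the form
\[
\begin{array}{l}
\textbf{while } n<\ell(N)\textbf{ do}\\
\quad (v_1,\dots,v_m):=f(N,n,v_1,\dots,v_m);\\
\quad n:=n+1;\\
\textbf{end while}
\end{array}
\]
Here $\ell$ is a trip count, $f$ is a tuple of rational functions over $\KK$, and the initial values are rational in $N$. Replacing $N$ by $x$ and dropping the guard gives a loop over the field $\Alg$. In our notation, this loop is \emph{extended P-solvable}~\cite{hjk17} if, for large $n$, each $v_i(n)$ is a finite sum of terms
\begin{equation}\label{eq:closed}
r(n)\,\theta^n\,(\zeta_1)_n^{k_1}\cdots(\zeta_s)_n^{k_s}\qquad(r\in\Alg(n),\ \theta\in\Alg^*,\ \zeta_j\in\Alg,\ k_j\in\ZZ).
\end{equation}
We also permit factors $H_h(\zeta;n)$ in these terms, so that harmonic numbers are covered. We take the closed forms as given. For sums of hypergeometric terms defined by linear recurrences, \cite{hjk17} explains how to find them.

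An input $N$ is \emph{regular} if the run on $N$ does not divide by zero and no denominator in the closed forms vanishes at $x=N$, $n=\ell(N)$. \emph{We assume throughout that almost all inputs are regular.} The closed forms involve only finitely many elements of $\Alg$. So for large regular $N$, the value $v_i[N]$ of $v_i$ at the exit is obtained by substituting $x=N$ and $n=\ell(N)$ into them.

\section{Invariants and Exit Relations}\label{sec:exit}

\begin{definition}
Let $v_1,\dots,v_m$ be the variables of one or several counting loops with the same input $N$ and possibly different trip counts. An \emph{exit relation} is a polynomial $p\in\KK[x,v_1,\dots,v_m]$ with $p(N,v_1[N],\dots,v_m[N])=0$ for all large regular $N$. These polynomials form the \emph{exit ideal}.
\end{definition}

Setting $n=\ell(x)$ in a polynomial invariant gives an exit relation, but there can be others.

\begin{example}\label{ex:main}
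Let all $v_i$ start at $1$ in the loop
\[
\begin{array}{l}
\textbf{while } n<N\textbf{ do}\\
\quad v_1:=(n^2+4N^2)\,v_1;\qquad\ \ v_2:=((n+N)^2+4N^2)\,v_2;\\
\quad v_3:=(4n^2+4N^2)\,v_3;\qquad v_4:=((2n+1)^2+4N^2)\,v_4;\\
\quad n:=n+1;\\
\textbf{end while}
\end{array}
\]
The closed forms are
\begin{align*}
v_1(n)&=(2\ii x)_n(-2\ii x)_n,& v_2(n)&=(x+2\ii x)_n(x-2\ii x)_n,\\
v_3(n)&=4^n(\ii x)_n(-\ii x)_n,& v_4(n)&=4^n(\tfrac12+\ii x)_n(\tfrac12-\ii x)_n.
\end{align*}
No two of the eight parameters differ by an integer. By~\cite[Section 4.3]{hjk17} the loop has no non-zero polynomial invariant, even if $n$ and $N$ may occur in it. At the exit, however, $v_1v_2$ and $v_3v_4$ both equal $\prod_{k<2N}(k^2+4N^2)$. In Example~\ref{ex:main2} we will see that $v_1v_2-v_3v_4$ generates the exit ideal.
\end{example}

\section{Relations among Definite Products and Sums}\label{sec:main}

We fix basic products $P_1,\dots,P_r$ and basic sums $S_1,\dots,S_{r'}$, and assume that the sums are defined for almost all $N$.

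\subsection{Computing a Normal Form}\label{sec:normal}

The condition that parameters be distinct modulo $\ZZ$ has to be strengthened as follows.

\begin{definition}
A family $\omega_1,\dots,\omega_s$ of unbounded elements of $\cC$ is \emph{reduced} if
\begin{enumerate}
\item $\omega_i-\omega_j\notin\ZZ$ for $i\ne j$, and
\item whenever $\omega_i-c\,\omega_j$ is bounded with $c\in\QQ$, we have $c=1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduce}
From a finite set $\Omega$ of unbounded elements of $\Alg$ one can compute a reduced family $\omega_1,\dots,\omega_s\in\QQ^*\Omega+\QQ$ with the following property. For each $\zeta\in\Omega$ there are $d\ge1$ and $\tilde\zeta\in\{\zeta,1-\zeta\}$ such that every $(\tilde\zeta+j)/d$, $0\le j<d$, differs from some $\omega_i$ by an integer.
\end{lemma}

\begin{proof}
Group the elements of $\Omega$ whose principal parts are rational multiples of one another. Within one group, the principal parts are non-zero integer multiples of a single finite series $\varpi$. Choose $\tilde\zeta$ and $d\geq1$ so that $\tilde\zeta$ has principal part $d\varpi$. All $(\tilde\zeta+j)/d$ from this group then have principal part $\varpi$. Keep one of them from each class modulo $\ZZ$.
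\end{proof}

The sign of $\varpi$ can be chosen freely in each group.

Next we separate from each parameter a part that takes integer values. Let $\Omega$ consist of $\zeta$ and $\zeta+\ell$ for all terms $(\zeta)_\ell$ and $H_h(\zeta;\ell)$ among the $P_i$ and $S_i$. Fix a $\QQ$-linear map $\rho\colon\KK\to\QQ$ with $\rho(1)=1$. The algorithm needs $\rho$ only on the finite-dimensional space spanned by $1$ and the coefficients of the principal parts in $\Omega$. For $a\in\NN$ and $\zeta=\sum_kc_kx^k\in\Alg$ put
\[
\zeta^\sharp=\sum_{k\in\{1,2,\dots\}}\rho(c_k)(x^k-a^k)\in\QQ[x],\qquad \zeta^\flat=\zeta-\zeta^\sharp .
\]
Both maps are $\QQ$-linear. We have $(\zeta^\flat)^\sharp=0$, and $\zeta^\sharp=0$ for bounded $\zeta$. For $\ell\in\QQ[x]$ we have $\ell^\flat=\ell(a)$.

The set $\{\zeta\in\Omega:\zeta^\sharp\ne0\}$ does not depend on $a$. We apply Lemma~\ref{lem:reduce} to it and obtain $\omega_1,\dots,\omega_s$, all with $\omega_j^\sharp\ne0$. Let $\Theta\subset\Alg^*$ be the group generated by $-1$, the integers $d$ of the lemma, and the bases $\theta$ of the powers among the $P_i$. Compute the order $w$ of its torsion subgroup and a basis $\eta_1,\dots,\eta_u$ of a free complement. Let $q$ be $w$ times a common denominator of the non-constant coefficients of all $\omega_j^\sharp$ and all trip counts.

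Now fix $a\in\{0,\dots,q-1\}$ and put $T=(x-a)/q$. Since $x^k-a^k\in qT\ZZ[T]$, the polynomials $\ell^\sharp$, $\omega_j^\sharp$ and $\zeta^\sharp$ for $\zeta\in\Omega$ lie in $wT\ZZ[T]$. For $N\equiv a\pmod q$ and $\zeta$ with $\zeta^\sharp\in\ZZ[T]$, define the following elements of $\Alg$:
\[
\zeta_N=\zeta^\flat+\zeta^\sharp(N),\qquad
\gamma_N(\zeta)=(\zeta^\flat)^*_{\zeta^\sharp(N)},\qquad
\sigma_{N,h}(\zeta)=H_h^*(\zeta^\flat;\zeta^\sharp(N)).
\]
These are still functions of $x$, and $\zeta_N$ has the value $\zeta(N)$ at $x=N$. Keeping $x$ free will let us handle inputs at which a factor happens to vanish. Let $P_{i,N},S_{i,N}\in\Alg$ be the expressions $\theta^{\ell(N)}$, $(\zeta_N)_{\ell(N)}$ and $H_h(\zeta_N;\ell(N))$ that correspond to $P_i$ and $S_i$. Our generators are the tuples
\[
y_N=\bigl(\eta_j^{T(N)^k},\ \gamma_N(\omega_j)\bigr),\qquad z_N=\bigl(\sigma_{N,h}(\omega_j)\bigr),
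\]
where $j$ takes all its values and $k,h\ge1$ run up to a sufficiently large bound.

\begin{lemma}\label{lem:normal}
One can compute $\alpha_i,\beta_i\in\Alg$, integer vectors $c_i$ and rational linear forms $\lambda_i$ such that, for all large $N\equiv a\pmod q$,
\begin{equation}\label{eq:normal}
P_{i,N}=\alpha_{i,N}\,y_N^{c_i},\qquad S_{i,N}=\beta_{i,N}+\lambda_i(z_N).
\end{equation}
Here $\alpha_{i,N},\beta_{i,N}\in\Alg$ are holomorphic at $x=N$ with values $\alpha_i(N),\beta_i(N)$, and $\alpha_{i,N}=0$ if $\alpha_i=0$.
\end{lemma}

\begin{proof}
A factor of $(\zeta_N)_{\ell(N)}$ is zero in $\Alg$ exactly if $\zeta^\flat\in\ZZ$ and $-\ell(N)<\zeta(N)\le0$. If $\zeta^\flat\in\ZZ$, then $\zeta\in\QQ[x]$. So for large $N$ this condition does not depend on $N$, and we can decide it. If it holds for a product, we put $\alpha_i=0$. It cannot hold for a sum, since the sums are defined for almost all $N$. In the remaining cases we may add stars.

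By~\eqref{eq:C}, for $b\in\ZZ$,
\[
(\zeta_N)^*_{\ell(N)}=(\zeta^\flat)^*_{\ell(a)}\,\frac{\gamma_N(\zeta+\ell)}{\gamma_N(\zeta)},\qquad
\gamma_N(\omega+b)=\frac{(\omega_N)^*_b}{(\omega^\flat)^*_b}\,\gamma_N(\omega).
\]
By~\eqref{eq:R} and~\eqref{eq:S},
\[
\gamma_N(\zeta)\gamma_N(1-\zeta)=(-1)^{\zeta^\sharp(N)-\nu},\qquad
\gamma_N(\tilde\zeta)=d^{\,\tilde\zeta^\sharp(N)-\tilde\nu}\prod_{j=0}^{d-1}\gamma_N\Bigl(\frac{\tilde\zeta+j}d\Bigr),
\]
where $\nu$ and $\tilde\nu$ are computable and independent of $N$ for large $N$. If $\zeta^\sharp=0$, then $\gamma_N(\zeta)=1$. Otherwise these identities and Lemma~\ref{lem:reduce} express $\gamma_N(\zeta)$ through the $\gamma_N(\omega_j)$. For powers we use $\theta^{\ell(N)}=\theta^{\ell(a)}\theta^{\ell^\sharp(N)}$. Whenever $\theta\in\Theta$ and $p\in wT\ZZ[T]$, the power $\theta^{p(N)}$ is a fixed Laurent monomial in the $\eta_j^{T(N)^k}$.

This gives the first equation in~\eqref{eq:normal}. The coefficient $\alpha_{i,N}$ is a fixed element of $\Alg^*$ times a fixed finite list of factors $((\omega_j)_N+k)^{\pm1}$. Replacing $(\omega_j)_N$ by $\omega_j$ defines $\alpha_i$. As $\omega_j$ is unbounded, none of these factors has a zero or pole at $x=N$ for large $N$.

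For sums, the same steps apply with the identities
\begin{gather*}
H_h^*(\zeta_N;\ell(N))=H_h^*(\zeta^\flat;\ell(a))+\sigma_{N,h}(\zeta+\ell)-\sigma_{N,h}(\zeta),\\
\sigma_{N,h}(\omega+b)=H_h^*(\omega_N;b)-H^*_h(\omega^\flat;b)+\sigma_{N,h}(\omega),\\
\sigma_{N,h}(1-\zeta)=(-1)^{h+1}\sigma_{N,h}(\zeta),\qquad
\sigma_{N,h}(\tilde\zeta)=d^{-h}\textstyle\sum_j\sigma_{N,h}\bigl((\tilde\zeta+j)/d\bigr).\qedhere
\end{gather*}
\end{proof}

Let $X,Y,y,z$ be tuples of indeterminates. The \emph{normal form} on the class of $a$ is the $\Alg$-algebra homomorphism
\[
\varphi_a\colon\Alg[X,Y]\to\Alg[y^{\pm1},z],\qquad X_i\mapsto\alpha_iy^{c_i},\quad Y_i\mapsto\beta_i+\lambda_i(z).
\]
For $F\in\Alg[X,Y]$ we write $F[N]$ for its value at $x=N$, $X_i=P_i(N)$, $Y_i=S_i(N)$.

\begin{lemma}\label{lem:sound}
If $\varphi_a(F)=0$, then $F[N]=0$ for all large $N\equiv a\pmod q$ at which the $S_i$ are defined.
\end{lemma}

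\begin{proof}
Fix such an $N$, and let $F_N\in\CC[X,Y]$ arise by evaluating the coefficients of $F$ at $N$. Then $F_N$ vanishes at every point $(\alpha_i(N)y^{c_i},\ \beta_i(N)+\lambda_i(z))_i$ for which the entries of $y$ are non-zero. For $x\ne N$ close to $N$ we may take $y=y_N(x)$ and $z=z_N(x)$. By~\eqref{eq:normal} the coordinates of the point are then
\[
P_{i,N}(x)\,\frac{\alpha_i(N)}{\alpha_{i,N}(x)}\quad(\text{or }0\text{ if }\alpha_i=0),\qquad S_{i,N}(x)+\beta_i(N)-\beta_{i,N}(x).
\]
As $x\to N$ they tend to $P_i(N)$ and $S_i(N)$.
\end{proof}

\subsection{Independence of Formal Series}

For the converse we must show that the generators satisfy no relation. We begin with their formal expansions. In this subsection, $\omega_1,\dots,\omega_s\in\cC$ is any reduced family, and $f_{j,h}$ is the formal Puiseux series $\hat\mu^{(h)}(\omega_j)$.

\begin{lemma}\label{lem:stokes}
The series $f_{j,h}$ with $1\le j\le s$ and $h\ge1$ are algebraically independent over $\cC$.
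\end{lemma}

\begin{proof}
Otherwise, let $P\ne0$ have least total degree with $P(f)=0$. Choose a root $t$ of $x$ such that the $\omega_j$ and the coefficients of $P$ lie in the field $\cC_t$ of convergent Laurent series in $1/t$. The vectors $v$ over $\cC_t$ with directional derivative $\partial_vP=0$ form a proper subspace. Let $\Lambda=(\Lambda_1,\dots,\Lambda_M)$ be a basis of the linear forms vanishing on it. Then $P=Q(\Lambda)$, where $\partial_vQ\neq0$ for all $v\ne0$. By minimality,
\begin{equation}\label{eq:minimal}
(\partial_vQ)(\Lambda(f))\ne0\qquad\text{for all }v\in\cC_t^M\setminus\{0\}.
\end{equation}
We may assume that $\Lambda_1$ involves some $f_{1,h}$.

Let $c_jt^{k_j}$ be the leading term of $\omega_j$, and choose $\tau$ with $c_1e^{\ii k_1\tau}\in\ii\RR_{>0}$. Let $J$ be the set of $j$ for which $c_je^{\ii k_j\tau}$ is purely imaginary, and let $\varepsilon_j$ be the sign of its imaginary part. For small $\delta>0$, each $f_{j,h}$ is summable in the directions $\tau\pm\delta$. By Section~\ref{sec:facts}, both sums $F^\pm_{j,h}$ are holomorphic and asymptotic to $f_{j,h}$ on the sector $|\arg t-\tau|<2\delta$, $|t|$ large. Fact~\ref{fact:multi} and the identity theorem give $P(F^+)=P(F^-)=0$ there. The two sums agree for $j\notin J$. For $j\in J$, differentiating~\eqref{eq:jump} gives
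\begin{equation}\label{eq:stokes}
F^-_{j,h}-F^+_{j,h}=\varepsilon_j(2\pi\ii\varepsilon_j)^h\sum_{m\ge1}m^{h-1}e^{2\pi\ii m\varepsilon_j\omega_j}.
\end{equation}
Write $\varepsilon_j\omega_j=p_j+b_j$ with $p_j\in t\CC[t]$ and $b_j$ bounded, and put $\Pi=\{mp_j:j\in J,\ m\ge1\}$. The series converge absolutely, and collecting terms yields
\[
\Delta:=\Lambda(F^-)-\Lambda(F^+)=\sum_{p\in\Pi}v_p\,e^{2\pi\ii p},\qquad v_p\in\cC_t^M.
\]

We claim that some $v_p$ is non-zero. If $m'p_j=mp_1$, then $\omega_j-(\varepsilon_jm/m')\omega_1$ is bounded, so $\varepsilon_j=1$ and $m'=m$ because the family is reduced. The first coordinate of $v_{mp_1}$ is therefore
\[
\sum_{j\in J,\ p_j=p_1}A_j(m)\,(e^{2\pi\ii b_j})^m,
\]
where the $A_j$ are polynomials over $\cC_t$ and $A_1\ne0$. The bases $e^{2\pi\ii b_j}\in\cC_t^*$ in this sum are distinct, since $b_j-b_{j'}=\omega_j-\omega_{j'}\notin\ZZ$. Such an exponential polynomial cannot vanish for all $m\geq1$, which proves the claim.

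Choose a ray $\arg t=\tau'$ with $|\tau'-\tau|<\delta$ on which the functions $\operatorname{Im}p$, $p\in\Pi$, are pairwise distinct polynomials in $|t|$. Only countably many rays are excluded. These polynomials have no constant term and positive leading coefficients. Order $\Pi$ by their eventual size. As a finite union of increasing sequences, $\Pi$ is well-ordered. Let $p$ be least with $v:=v_p\ne0$. The terms beyond $p$ come from finitely many tails of the series~\eqref{eq:stokes}, and each tail contributes at most a power of $|t|$ times its first exponential. So on the ray
\[
\Delta=e^{2\pi\ii p}\bigl(v+O(t^{-\infty})\bigr),
\]
where $O(t^{-\infty})$ stands for decay faster than every power of $t$. The factor $e^{2\pi\ii p}$ also decays in this way, and Taylor's formula gives
\[
0=Q(\Lambda(F^+)+\Delta)-Q(\Lambda(F^+))=e^{2\pi\ii p}\bigl((\partial_vQ)(\Lambda(F^+))+O(t^{-\infty})\bigr).
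\]
Hence $(\partial_vQ)(\Lambda(F^+))$ has asymptotic expansion zero, contrary to~\eqref{eq:minimal}.
\end{proof}

Let $L$ be an indeterminate that stands for $\log x$. The formal Puiseux series with coefficients in $\CC[L]$ form an integral domain, on which $d/dx$ acts with $L'=1/x$. By Lemma~\ref{lem:stokes}, its subring $R=\cC[L,\ f_{j,h}:h\ge1]$ is a polynomial ring in the displayed generators. Since $f_{j,h}'=\omega_j'f_{j,h+1}$, differentiation does not raise the total degree in $R$.

\begin{lemma}\label{lem:wronski}
Let $(a_i,n_i)$, $1\le i\le M$, be distinct pairs, where $M\ge1$, $a_i\in\cC$ tends to $0$ and $n_i\in\ZZ^s$. Put $E_i=\exp\bigl(a_iL+\sum_jn_{ij}\hat\mu(\omega_j)\bigr)$. Then $\sum_iC_iE_i\ne0$ for all non-zero $C_1,\dots,C_M\in R$.
\end{lemma}

\begin{proof}
The quotient $E_i'/E_i\in R$ has degree at most $1$, and its linear part is $l_i=a_i'L+\sum_jn_{ij}\omega_j'f_{j,1}$. The $l_i$ are distinct. Let $C_i^+$ be the homogeneous part of highest degree in $C_i$. By induction, $(C_iE_i)^{(k)}/E_i$ equals $C_i^+l_i^k$ plus terms of degree less than $\deg C_i+k$. So the Wronskian of the $C_iE_i$, divided by $\prod_iE_i$, has the non-zero homogeneous part $\prod_iC_i^+\prod_{i<i'}(l_{i'}-l_i)$. If $\sum_iC_iE_i$ were zero, the Wronskian would vanish.
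\end{proof}

\subsection{From Formal Series to Sequences}

Call a finite linear combination of functions $x^k$ with $k\in\QQ_{>0}$ and $x^k\log x$ with $k\in\QQ_{\ge0}$ a \emph{phase}. The next lemma controls cancellation between terms of equal size.

\begin{lemma}\label{lem:osc}
Let $\phi_1,\dots,\phi_M$, $M\ge1$, be real phases that are distinct modulo $\QQ[x]$. Let $\kappa_i\in\CC^*$ and $\epsilon_N\to0$. Then $\bigl|\sum_i\kappa_ie^{2\pi\ii\phi_i(N)}\bigr|>\epsilon_N$ for almost all $N$.
\end{lemma}

\begin{proof}
Modulo $x\QQ[x]$, the $\phi_i$ generate a torsion-free group. Let the phases $\chi_1,\dots,\chi_k$ represent a basis of it. Rational polynomials are periodic modulo $1$ on $\NN$. So $\NN$ splits into residue classes on each of which the sum equals $W(\chi_1(N),\dots,\chi_k(N))$ for a non-zero trigonometric polynomial $W$ on $(\RR/\ZZ)^k$.

Let $\chi$ be a non-trivial integer combination of the $\chi_j$. We claim that $e^{2\pi\ii\chi(N)}$ has logarithmic mean zero on every residue class. If $\chi$ satisfies the hypothesis of Fact~\ref{fact:bosh}, then so does $\chi(q'x+a')$ for integers $q'\geq1$ and $a'$, and the claim follows. Otherwise $\chi=p+\beta\log x$ with $p\in\QQ[x]$ and $\beta\ne0$. In that case the claim holds because $\sum N^{2\pi\ii\beta-1}$ has bounded partial sums on every residue class.

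By Weyl's criterion, $(\chi_1(N),\dots,\chi_k(N))$ is equidistributed on each class with respect to logarithmic means. For every $\epsilon>0$, the upper logarithmic density of the exceptions in a class is thus at most the measure of the closed set $\{|W|\le\epsilon\}$. This measure tends to $0$ with $\epsilon$.
\end{proof}

Consider the additive groups
\[
\cG=\cC+\cC\log x,\qquad \cG_0=\cO+\QQ\log x+2\pi\ii\,\QQ[x].
\]
If $g\in\cG_0$, then $\NN$ splits into residue classes on each of which $e^{g(N)}$ is given by an element of $\cC^*$. We call a reduced family \emph{positive} if none of its leading coefficients is a negative real number. The empty family is allowed.

\begin{proposition}\label{prop:nonzero}
Let $\omega_1,\dots,\omega_s$ be a positive reduced family. Let $g_1,\dots,g_M\in\cG$, $M\geq1$, be distinct modulo $\cG_0$. Let $B_1,\dots,B_M$ be non-zero polynomials over $\cC$ in the symbols $\log x$ and $\mu^{(h)}(\omega_j)$, $h\ge1$, and in the Laurent variables $e^{\mu(\omega_j)}$. Then $\sum_iB_i(N)e^{g_i(N)}\ne0$ for almost all $N$.
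\end{proposition}

\begin{proof}
Write $g_i=\Phi_i+a_i\log x+b_i$ with a complex phase $\Phi_i$, with $a_i\in\cC$ tending to $0$, and with $b_i\in\cO$. We absorb $e^{b_i}$ into $B_i$. After splitting $\NN$ into residue classes and absorbing further factors from $\cC^*$, we may assume that $\Phi_i=\Phi_{i'}$ whenever $\Phi_i-\Phi_{i'}\in\cG_0$. For such $i\ne i'$ we have $a_i\ne a_{i'}$.

The sum now has the form $\sum_\Phi e^\Phi F_\Phi$ with $F_\Phi=\sum_{\Phi_i=\Phi}B_ie^{a_i\log x}$. As the family is positive, \eqref{eq:binet} applies to $\omega_j(x)$ for real $x\to\infty$. So $F_\Phi$ has an asymptotic expansion of the kind considered in Lemma~\ref{lem:wronski}, and this expansion is not zero. Thus
\[
F_\Phi(x)=\kappa_\Phi\,x^{k_\Phi}(\log x)^{h_\Phi}(1+o(1)),\qquad \kappa_\Phi\ne0,\ k_\Phi\in\QQ,\ h_\Phi\in\NN.
\]
The quotient of any two of the functions $e^{\operatorname{Re}\Phi}x^{k_\Phi}(\log x)^{h_\Phi}$ tends to $0$, tends to $\infty$, or is identically $1$. Let $I$ be the set of $\Phi$ for which this function is largest. Dividing by it turns our sum into $\sum_{\Phi\in I}\kappa_\Phi e^{\ii\operatorname{Im}\Phi(N)}+o(1)$. For distinct $\Phi,\Phi'\in I$ we have $\operatorname{Re}(\Phi-\Phi')\in\QQ\log x$ and $\Phi-\Phi'\notin\cG_0$. Hence $\operatorname{Im}(\Phi-\Phi')\notin2\pi\QQ[x]$, and Lemma~\ref{lem:osc} applies.
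\end{proof}

Let $\cE$ be the ring of functions generated by $\cC$, $\log x$ and all $e^g$ with $g\in\cG$.

\begin{corollary}\label{cor:gamma}
Let $\omega_1,\dots,\omega_s$ be a positive reduced family. Let $G$ be a polynomial over $\cE$ in the symbols $\psi^{(h)}(\omega_j)$, $h\ge0$, and in the Laurent variables $\Gamma(\omega_j)$. For almost all $N$, if $G$ vanishes at $N$, then so do all its coefficients.
\end{corollary}

\begin{proof}
We have $\log\omega_j\in\QQ\log x+\cO$. By~\eqref{eq:binet}, $\Gamma(\omega_j)$ is a unit of $\cE$ times $e^{\mu(\omega_j)}$, and $\psi^{(h)}(\omega_j)-\mu^{(h+1)}(\omega_j)\in\cE$. This change of variables is invertible over $\cE$, so it suffices to treat $G$ in the new variables. Choose representatives $g_i$ modulo $\cG_0$ for the exponents in its coefficients. On each of finitely many residue classes, $G$ then agrees coefficientwise with an expression $\sum_iB_ie^{g_i}$. If all $B_i$ are zero, the coefficients of $G$ vanish on that class. Otherwise Proposition~\ref{prop:nonzero} applies.
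\end{proof}

The powers need a separate argument, since a function such as $(1+1/x)^x$ lies in $\cC$. We return to the notation of Section~\ref{sec:normal}.

\begin{lemma}\label{lem:powers}
A non-zero Laurent polynomial over $\Alg$ in the sequences $\eta_j(N)^{T(N)^k}$, $k\ge1$, is non-zero for almost all $N\equiv a\pmod q$.
\end{lemma}

\begin{proof}
Fix logarithms $\log\eta_j\in\QQ\log x+\cO$ and extend them additively to the free abelian group generated by the $\eta_j$. The monomials are then $e^{g_i}$ with $g_i=\sum_{k\geq1}T^k\log\theta_{ik}\in\cG$, where the tuples $(\theta_{ik})_k$ over this group are distinct.

We claim that, for any $p_i\in\QQ[x]$, the functions $U_i=\exp(g_i-2\pi\ii p_i)$ are linearly independent over the complex algebraic functions. Take a relation with as few terms as possible, and a compact Riemann surface on which $x$, its coefficients and all $\theta_{ik}$ are meromorphic. Continuation along a loop around a point $o$ of the surface multiplies $U_i$ by the single-valued function $\exp(2\pi\ii\sum_kT^k\operatorname{ord}_o\theta_{ik})$. By repeating the loop and using a Vandermonde determinant, we see that the terms with a common multiplier sum to zero. By minimality all multipliers agree, so $\operatorname{ord}_o\theta_{ik}$ does not depend on $i$.

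This holds for every $o$. Hence the quotients $\theta_{ik}/\theta_{i'k}$ are constant, and each $U_i/U_{i'}$ is the exponential of a polynomial. If all these polynomials were non-constant for $i\ne i'$, one term of the relation would dominate on a generic ray. So $g_i-g_{i'}-2\pi\ii(p_i-p_{i'})$ is constant for some $i\ne i'$. Comparing coefficients of $T^k$ shows that each $\theta_{ik}/\theta_{i'k}$ is a root of unity, and therefore equal to $1$. This contradiction proves the claim.

Now group the terms of the given Laurent polynomial by the class of $g_i$ modulo $\cG_0$. In a group with representative $g$, choose $p_i\in\QQ[x]$ with $g_i-g-2\pi\ii p_i\in\cO+\QQ\log x$. On a residue class where all $e^{2\pi\ii p_i(N)}$ are constant, the group contributes $c\,e^g$. Here $c\in\cC$ is a non-trivial combination of the $U_ie^{-g}$ with algebraic coefficients, so $c\neq0$ by the claim. Proposition~\ref{prop:nonzero} with $s=0$ completes the proof.
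\end{proof}

\subsection{The Ideal of Exit Relations}

We can now show that the normal form detects every relation.

\begin{theorem}\label{thm:main}
Let $P_1,\dots,P_r$ be basic products, and let $S_1,\dots,S_{r'}$ be basic sums that are defined for almost all $N$. The computable modulus $q$ and maps $\varphi_0,\dots,\varphi_{q-1}$ of Section~\ref{sec:normal} satisfy the following for every $F\in\Alg[X,Y]$ and every $a$.
\begin{enumerate}
\item If $\varphi_a(F)=0$, then $F[N]=0$ for all large $N\equiv a\pmod q$ at which the $S_i$ are defined.
\item If $\varphi_a(F)\ne0$, then $F[N]\ne0$ for almost all $N\equiv a\pmod q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{lem:sound}. For part 2, let $N$ range over the class of $a$.

First let $\xi\in\Alg$ be unbounded with $\xi^\sharp=0$. Then $2\pi\ii\xi\notin\cG_0$. Indeed, if $\xi-p$ were bounded for some $p\in\QQ[x]$, then $p^\sharp=0$, so $p$ would be constant and $\xi$ bounded. Proposition~\ref{prop:nonzero}, applied to $e^{2\pi\ii\xi}-1$, shows that
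\begin{equation}\label{eq:sine}
\sin\pi\xi(N)\ne0\quad\text{for almost all }N.
\end{equation}
A bounded non-constant element of $\Alg$ has no integer value at large $N$. So for almost all $N$, no non-constant $\omega_j^\flat$ has an integer value at $N$. For these $N$, the tuples $y_N$ and $z_N$ can be evaluated at $x=N$, and the values of $y_N$ are non-zero. By~\eqref{eq:normal}, $F[N]$ is the value of $\varphi_a(F)$ at this point. Write $\gamma_j(N)$ and $\sigma_{j,h}(N)$ for the values of $\gamma_N(\omega_j)$ and $\sigma_{N,h}(\omega_j)$.

Replace $\omega_j$ by $1-\omega_j$ whenever its leading coefficient is a negative real number. The family stays reduced and becomes positive. By~\eqref{eq:R}, and because $w$ is even, this replaces $\gamma_j$ by $\pm\gamma_j^{-1}$ and $\sigma_{j,h}$ by $\pm\sigma_{j,h}$, with signs independent of $N$ for large $N$. So $\varphi_a(F)$ remains a non-zero Laurent polynomial. For almost all $N$ we now have
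\begin{equation}\label{eq:togamma}
\gamma_j=\frac{\Gamma(\omega_j)}{\Gamma(\omega_j^\flat)},\qquad
\sigma_{j,h}=\frac{(-1)^{h-1}}{(h-1)!}\bigl(\psi^{(h-1)}(\omega_j)-\psi^{(h-1)}(\omega_j^\flat)\bigr).
\end{equation}
If $\omega_j^\flat\in\ZZ$, then $\omega_j(N)\to+\infty$, and~\eqref{eq:togamma} holds with suitable constants in place of $\Gamma(\omega_j^\flat)$ and $\psi^{(h-1)}(\omega_j^\flat)$, the first of them non-zero. For any other bounded $\omega_j^\flat$, these two quantities lie in $\cC^*$ and $\cC$, respectively.

To the unbounded $\omega_j^\flat$ we apply Lemma~\ref{lem:reduce}, with signs chosen so that the resulting family $\xi_1,\xi_2,\dots$ is positive. We have $\xi_k^\sharp=0$ and $\omega_j^\sharp\ne0$, so $\xi_k-c\,\omega_j$ is unbounded for every $c\in\QQ$. Hence the $\omega_j$ and $\xi_k$ together form a positive reduced family. For unbounded $\omega_j^\flat$, the translation, reflection and multiplication formulas place $\Gamma(\omega_j^\flat)^{\pm1}$ and $\psi^{(h)}(\omega_j^\flat)$ in the ring generated by
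\[
\cE,\qquad\Gamma(\xi_k)^{\pm1},\qquad\psi^{(h)}(\xi_k),\qquad1/\sin\pi\omega_j^\flat .
\]
Substitute~\eqref{eq:togamma} and these expressions into $\varphi_a(F)$, and clear the sines from the denominators. The sines lie in $\cE$ and satisfy~\eqref{eq:sine}. The powers $\eta_j^{T^k}$ also lie in $\cE$. The result is a polynomial $G$ as in Corollary~\ref{cor:gamma} for the combined family.

Outside a set of logarithmic density zero, $F[N]=0$ therefore implies that all coefficients of $G$ vanish at $N$. In particular, $G$ becomes the zero polynomial when everything except the symbols $\Gamma(\omega_j)$ and $\psi^{(h)}(\omega_j)$ is evaluated at $N$. For fixed $N$, \eqref{eq:togamma} merely rescales the $\Gamma(\omega_j)$ and applies invertible affine maps to the $\psi^{(h)}(\omega_j)$. So all coefficients of $\varphi_a(F)$, viewed as a polynomial in the $\gamma_j^{\pm1}$ and $\sigma_{j,h}$, vanish at $N$. One of these coefficients is a non-zero Laurent polynomial in the powers. By Lemma~\ref{lem:powers} it is non-zero for almost all $N$.
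\end{proof}

\begin{theorem}\label{thm:exit}
Consider finitely many extended P-solvable counting loops with a common input $N$, given with their closed forms, in which factors $H_h(\zeta;n)$ are permitted. Suppose that almost all inputs are regular. Then one can compute $q\geq1$ and bases of prime ideals $I_0,\dots,I_{q-1}\subset\KK[x,v_1,\dots,v_m]$ with the following properties.
\begin{enumerate}
\item Every $p\in I_a$ vanishes at the exit for all large regular $N\equiv a\pmod q$.
\item Every $p\notin I_a$ is non-zero at the exit for almost all $N\equiv a\pmod q$.
\end{enumerate}
In particular, the exit ideal is $I_0\cap\dots\cap I_{q-1}$, and a basis of it can be computed.
\end{theorem}

\begin{proof}
Substitute $n=\ell(x)$ into the closed forms. As almost all inputs are regular, each $r(\ell(x))$ in~\eqref{eq:closed} is a well-defined element of $\Alg$. We obtain basic products and sums, and $F_i,G_i\in\Alg[X,Y]$, such that $G_i[N]\ne0$ and $v_i[N]=F_i[N]/G_i[N]$ for all large regular $N$. By part 1 of Theorem~\ref{thm:main}, $\varphi_a(G_i)\ne0$. Let $I_a$ be the kernel of the $\KK[x]$-algebra homomorphism
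\[
\KK[x,v_1,\dots,v_m]\to\Alg(y,z),\qquad v_i\mapsto\varphi_a(F_i)/\varphi_a(G_i).
\]
It is prime. Both properties follow by applying Theorem~\ref{thm:main} to $p(x,F_1/G_1,\dots,F_m/G_m)$, multiplied by a sufficiently high power of $G_1\cdots G_m$.

The coefficients of the images of the $v_i$ lie in a simple algebraic extension $\KK(x,\alpha)$. Let $M\in\KK[x,A]$ be irreducible with $M(x,\alpha)=0$. Write the image of $v_i$ as the value at $A=\alpha$ of $f_i/g_i$, where $f_i,g_i\in\KK[x,A,y,z]$ and $M\nmid g_i$. With one more variable $U$,
\[
I_a=\langle M,\ g_1v_1-f_1,\dots,g_mv_m-f_m,\ Ug_1\cdots g_m-1\rangle\cap\KK[x,v_1,\dots,v_m].
\]
This elimination ideal and the intersection of the $I_a$ are computable with Gr\"obner bases.
\end{proof}

The loops with bodies $v:=r(N,n)\,v$ and $v:=v+r(N,n)$ give the following special case.

\begin{corollary}
Let finitely many sequences~\eqref{eq:definite} be given, each with some $r\in\KK(x,k)$ and some trip count $\ell$, and each defined for almost all $N$. One can compute a basis of the ideal of polynomial relations over $\KK$ that hold among $N$ and these sequences at all large $N$ where they are defined.
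\end{corollary}

\section{Examples}\label{sec:examples}

In the examples we take $\KK=\overline\QQ$ and $\rho(\ii)=0$.

\begin{example}\label{ex:main2}
In Example~\ref{ex:main}, the elements $\zeta\in\Omega$ with $\zeta^\sharp\ne0$ are
\[
x\pm2\ii x,\qquad 2x\pm2\ii x,\qquad x\pm\ii x,\qquad \tfrac12+x\pm\ii x.
\]
The second pair splits, with $d=2$, into the third and fourth. The other six elements form a reduced family. Let $y_1,\dots,y_6$ be their generators, in this order. We have $q=2$, and $y_0$ stands for $2^T$. Up to factors from $\Alg^*$, the normal forms on both classes are
\[
v_1\mapsto y_1y_2,\qquad v_2\mapsto\frac{y_0^8\,y_3y_4y_5y_6}{y_1y_2},\qquad v_3\mapsto y_0^4\,y_3y_4,\qquad v_4\mapsto y_0^4\,y_5y_6 .
\]
The images of $x,v_1,v_3,v_4$ are algebraically independent, so $I_0$ and $I_1$ have height at most $1$. Both contain the irreducible polynomial $v_1v_2-v_3v_4$, which therefore generates the exit ideal.
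\end{example}

\begin{example}
The sequences
\[
N,\quad N^N,\quad 2^{N^2},\quad N!,\quad (N^2)!,\quad \binom{N^2}{N},\quad \prod_{k=0}^{N-1}(N^2+k^2),\quad \sum_{k=0}^{N-1}\frac1{N^2+k^2}
\]
lead to the reduced family $x+1$, $x^2+1$, $x^2-x+1$, $x+\ii x$, $x-\ii x$ and to the independent bases $x$ and $2$. Up to factors from $\Alg^*$, the two factorials, the binomial coefficient and the product have the normal forms $y_1$, $y_2$, $y_2/(y_1y_3)$ and $y_4y_5$. Up to a summand from $\Alg$, the sum has the normal form $(z_5-z_4)/(2\ii x)$. So the eight sequences are algebraically independent, and they remain so on every set of positive upper logarithmic density.
\end{example}

\begin{example}
The product $\prod_{k=0}^{N-1}(2k-N)$ vanishes exactly for even $N\ge2$, so the residue classes in Theorem~\ref{thm:main} are needed. The product $\prod_{k=0}^{N-1}(k^2-N)$ vanishes exactly for the squares $N\ge4$. Hence ``almost all'' in part 2 cannot be replaced by ``all large''.
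\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

Factorial terms that are independent throughout a loop can become dependent at its exit. For trip counts that are polynomial in one input, we showed that concatenation, reversal and splitting, together with the laws of exponents, account for all such dependencies. This makes the exit ideal computable when almost all inputs are regular. We have not implemented the algorithm or analyzed its complexity.

Trip counts in several inputs require a different formulation. A loop that starts with $v=1$ and executes $v:=n\,v$ exactly $D(N_1,\dots,N_k)^2$ times ends with $v\ne0$ precisely at the zeros of the integer polynomial $D$. Validity for all inputs is therefore undecidable, by the negative solution of Hilbert's tenth problem. Relations valid for almost all inputs may still be computable. A second question is whether Theorem~\ref{thm:main} extends to definite sums of hypergeometric terms that have no closed form.

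\begin{thebibliography}{99}

\bibitem{al} S.~A. Abramov and H.~Q. Le. A criterion for the applicability of Zeilberger's algorithm to rational functions. \emph{Discrete Math.} 259 (2002), 1--17.

\bibitem{balser} W. Balser. \emph{From Divergent Power Series to Analytic Functions}. Lecture Notes in Math. 1582, Springer, 1994.

\bibitem{bosh} M. Boshernitzan. Uniform distribution and Hardy fields. \emph{J. Anal. Math.} 62 (1994), 225--240.

\bibitem{djk} H. Derksen, E. Jeandel and P. Koiran. Quantum automata and algebraic groups. \emph{J. Symbolic Comput.} 39 (2005), 357--371.

\bibitem{dvp} L. Di Vizio and F. Pellarin. The Carlitz module and an Ax-Lindemann-Weierstrass theorem related to Euler's gamma function. arXiv:2508.21237.

\bibitem{epz} S. Eterovi\'c, A. Padgett and R. Zhao. Bialgebraic varieties of the Gamma function. arXiv:2509.24982.

\bibitem{feng} R. Feng. On the computation of the Galois group of linear difference equations. \emph{Math. Comp.} 87 (2018). arXiv:1503.02239.

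\bibitem{gerhold} S. Gerhold. On some non-holonomic sequences. \emph{Electron. J. Combin.} 11 (2004), R87.

\bibitem{hopw} E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell. Polynomial invariants for affine programs. In \emph{Proc. LICS 2018}.

\bibitem{hjk17} A. Humenberger, M. Jaroschek and L. Kov\'acs. Automated generation of non-linear loop invariants utilizing hypergeometric sequences. In \emph{Proc. ISSAC 2017}. arXiv:1705.02863.

\bibitem{hjk18} A. Humenberger, M. Jaroschek and L. Kov\'acs. Invariant generation for multi-path loops with polynomial assignments. In \emph{Proc. VMCAI 2018}. arXiv:1801.03967.

\bibitem{kz} M. Kauers and B. Zimmermann. Computing the algebraic relations of C-finite sequences and multisequences. \emph{J. Symbolic Comput.} 43 (2008), 787--803.

\bibitem{kovacs} L. Kov\'acs. Reasoning algebraically about P-solvable loops. In \emph{Proc. TACAS 2008}.

\bibitem{lang} S. Lang. Relations de distributions et exemples classiques. \emph{S\'eminaire Delange--Pisot--Poitou} 19 (1977/78).

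\bibitem{mr} J. Martinet and J.-P. Ramis. Elementary acceleration and multisummability I. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 54 (1991), 331--401.

\bibitem{ms} C. Mitschi and D. Sauzin. \emph{Divergent Series, Summability and Resurgence I}. Lecture Notes in Math. 2153, Springer, 2016.

\bibitem{mos} M. M\"uller-Olm and H. Seidl. A note on Karr's algorithm. In \emph{Proc. ICALP 2004}.

\bibitem{os} E.~D. Ocansey and C. Schneider. Representation of hypergeometric products of higher nesting depths in difference rings. arXiv:2011.08775.

\bibitem{sch10} C. Schneider. Parameterized telescoping proves algebraic independence of sums. arXiv:0808.2596.

\bibitem{sch20} C. Schneider. Minimal representations and algebraic relations for single nested products. arXiv:1911.04837.

\end{thebibliography}
\end{document}
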